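# FEATURES BEFORE COVARIANCES: A SHORT PROOF OF THE ONE-ROUND SPECTRAL BOUND FOR FEDERATED AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Averaging Models Is Not Averaging Spectra* bounds how far one round of federated averaging can move class-conditional von Neumann entropy (VNE) from a centralized reference. Its proof combines covariance perturbation in trace norm, the sharp Fannes–Audenaert inequality, and two drift recursions. We give a shorter, self-contained proof under the same assumptions. On the normalized feature matrix, entropy continuity reduces to concavity and one scalar derivative. Shadow iterates whose average is the centralized trajectory reduce the drift analysis to one induction. The argument recovers the original constants, covers rank-deficient covariances, and gives a stronger bound that is linear in the parameter drift.

## 1 INTRODUCTION

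Entropy is steep in eigenvalues but not in singular values. The function $-p\log p$ has unbounded slope at zero, so a covariance with small eigenvalues seems to call for a delicate continuity estimate. Those eigenvalues, however, are the squared singular values of a normalized feature matrix. After the substitution $p=\sigma^2$, the slope on $[0,1]$ never exceeds $2$ in absolute value.

This observation bears on the comparison between FedAvg (McMahan et al., 2017) and gradient descent started at the same point. Earlier analyses bound the distance between their parameters (Wang et al., 2019; Lucchetti & Völp, 2026). Anonymous (2026, Theorem 4) extends the comparison to VNE by way of covariances and the inequality of Audenaert (2007). The hypotheses of that theorem already control the features themselves, so the proof can work with them directly.

Our proof has three parts. *Continuity:* an eigenbasis argument of Hayden et al. (2006), with their multivariate gradient estimate replaced by the scalar bound above, makes VNE Lipschitz in the parameters. *Drift:* comparing each client with its own shadow iterate controls the local models and their average in the same induction. *Deviation:* the product of the two estimates, capped at the maximal entropy, is at most the original bound.

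**Scope.** We prove both inequalities of the original theorem and recover its local-model consequences. The outside facts we use are the spectral theorem and textbook properties of norms, concave functions, and conditional expectations. We do not address the FedVNA regularizer or the experiments of the original paper.

## 2 THE DIAGNOSTIC IN TERMS OF FEATURES

The notation and both assumptions are those of Anonymous (2026). Logarithms are natural, and the feature dimension is $m\ge2$.

Each client–class pair $a=(k,y)$ in a finite set $\mathcal A$ has $n_a\ge2$ features $z_{a,i}(\theta)\in\mathbb R^m$. Stack them as rows and subtract the mean row to obtain $\widetilde Z_a(\theta)\in\mathbb R^{n_a\times m}$. The covariance and density matrix are

$$
C_a=\frac{\widetilde Z_a^\top\widetilde Z_a}{n_a-1},\qquad
\rho_a=\frac{C_a}{\operatorname{Tr}C_a}=\frac{\widetilde Z_a^\top\widetilde Z_a}{\|\widetilde Z_a\|_F^2}.
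\tag{1}
$$

Given weights $q_a\ge0$ that sum to one, the diagnostic is

$$
S_{\rm diag}(\theta)=\sum_{a\in\mathcal A}q_aS(\rho_a(\theta)),\qquad
S(\rho)=-\operatorname{Tr}(\rho\log\rho)\in[0,\log m],
\tag{2}
$$

with $0\log0=0$.

## 3 CONTINUITY: A LIPSCHITZ BOUND FROM ONE DERIVATIVE

Equation (1) writes $\rho_a$ as $X^\top X$ with $\|X\|_F=1$. We measure perturbations on $X$.

**Assumption 1 (Regular features).** *For all $a$ and $i$, the map $z_{a,i}$ is $L_z$-Lipschitz on a convex region $\mathcal R_t$. Throughout that region, $\|z_{a,i}\|_2\le R$ and $\operatorname{Tr}C_a\ge\tau_a>0$.*

The original constant $\kappa_a$ and our constant $\ell_a$ are

$$
\kappa_a=\frac{4\sqrt m\,n_aRL_z}{(n_a-1)\tau_a},\qquad
\ell_a=2L_z\sqrt{\frac{m\,n_a}{(n_a-1)\tau_a}}.
\tag{3}
$$

Write $\kappa_*$ and $\ell_*$ for their maxima over $\mathcal A$.

**Lemma 1 (Lipschitz entropy at any rank).** *Under Assumption 1, $\ell_a\le\kappa_a/2$, and for all $\theta,\theta'\in\mathcal R_t$,*

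$$
|S(\rho_a(\theta))-S(\rho_a(\theta'))|\le\ell_a\|\theta-\theta'\|_2.
\tag{4}
$$

## 4 DRIFT: ONE INDUCTION WITH SHADOW ITERATES

We next bound the distance between the two parameter vectors to which Lemma 1 will be applied.

**Assumption 2 (Local and reference updates).** *The weights $w_k>0$ sum to one, and $L=\sum_kw_kL_k$. On $\mathcal R_t$, each $\nabla L_k$ is $\beta$-Lipschitz and $\sum_kw_k\|\nabla L_k-\nabla L\|_2^2\le\zeta^2$. From $\theta_k^0=r^0=\theta^t$, the clients and the reference take $U\ge1$ steps of deterministic sizes $\eta_e\ge0$:*

$$
\theta_k^{e+1}=\theta_k^e-\eta_e[\nabla L_k(\theta_k^e)+\xi_k^e],\qquad
r^{e+1}=r^e-\eta_e\nabla L(r^e).
\tag{5}
$$

*The iterates are adapted to a filtration $(\mathcal G_{t,e})_{e=0}^U$. Each $\xi_k^e$ is $\mathcal G_{t,e+1}$-measurable, and $\sum_kw_k\mathbb E[\|\xi_k^e\|_2^2\mid\mathcal G_{t,e}]\le\nu_e^2$ almost surely, with $\nu_e\ge0$ deterministic. Almost surely, $\mathcal R_t$ contains all the iterates and the average $\theta^{t+1}=\sum_kw_k\theta_k^U$.*

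Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_{t,0}]$. The original drift constants are given by $\Gamma_0=\Delta_0=0$ and

$$
\Gamma_{e+1}=\Gamma_e+\eta_e(\beta\Gamma_e+\nu_e+\zeta),\qquad
\Delta_{e+1}=\Delta_e+\eta_e(\beta\Gamma_e+\nu_e).
\tag{6}
$$

**Lemma 2 (Mean-square drift).** *Under Assumption 2, almost surely,*

$$
\mathbb E_t\|\theta^{t+1}-r^U\|_2^2\le\Delta_U^2,\qquad
\sum_kw_k\mathbb E_t\|\theta_k^U-r^U\|_2^2\le\Gamma_U^2.
\tag{7}
$$

The proof gives each client a *shadow*, which follows that client's gradients evaluated along the reference path. The shadows average exactly to the reference. It therefore suffices to keep the clients close to their shadows, and the averaged model needs no recursion of its own.

## 5 DEVIATION: THE ONE-ROUND THEOREM

The original bound uses the binary entropy $h_2(u)=-u\log u-(1-u)\log(1-u)$ and the modulus

$$
\omega_m(u)=
\begin{cases}
u\log(m-1)+h_2(u),&0\le u\le1-1/m,\\
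\log m,&1-1/m<u\le1.
\end{cases}
\tag{8}
$$

**Theorem 3 (One-round deviation).** *Under Assumptions 1–2, almost surely, $\mathbb E_t\|\theta^{t+1}-r^U\|_2\le\Delta_U$ and*

$$
\mathbb E_t\left|S_{\rm diag}(\theta^{t+1})-S_{\rm diag}(r^U)\right|
\le\min\{\log m,\ell_*\Delta_U\}
\le\omega_m(\min\{1,\kappa_*\Delta_U\}).
\tag{9}
$$

Without the middle expression, this is exactly Theorem 4 of Anonymous (2026).

**Proof roadmap.** Lemmas 1 and 2 give the first inequality in (9). The second follows from $\omega_m(u)\ge u\log m$, the only property of $\omega_m$ that we need. Appendix A contains all the proofs.

The same lemmas handle the local models. Set $S_{\rm local}=\sum_{(k,y)\in\mathcal A}q_{k,y}S(\rho_{k,y}(\theta_k^U))$, $q_k=\sum_yq_{k,y}$, and $c_q=\max_kq_k/w_k$.

**Corollary 4 (Local models).** *Under Assumptions 1–2, almost surely,*

$$
\mathbb E_t\left|S_{\rm local}-S_{\rm diag}(r^U)\right|
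\le\min\{\log m,\ell_*\sqrt{c_q}\,\Gamma_U\}
\le\omega_m(\min\{1,\kappa_*c_q\Gamma_U\}).
\tag{10}
$$

This contains Equation (13) of the original paper. Adding (9) and (10) bounds $\mathbb E_t|S_{\rm diag}(\theta^{t+1})-S_{\rm local}|$ and gives its Corollary 5.

**Small constant steps.** Suppose $\eta_e=\eta$ and $\nu_e=0$, with $U\ge2$ and the other constants fixed and positive. As $\eta\to0$, the drift $\Delta_U$ has order $\eta^2$. The original bound then has order $\eta^2\log(1/\eta)$, while the middle expression in (9) has order $\eta^2$.

The latter order is attained. Take two equally weighted scalar losses $\pm(\theta+\theta^2/2)$ on $[-1/2,1/2]$, with $\theta^t=0$, $U=2$, and $\eta\le1/5$. The clients end at $\eta^2\mp2\eta$, so $\theta^{t+1}=\eta^2$ while $r^U=0$. The four features $(\pm(2+\theta),0)$ and $(0,\pm1)$ have entropy $h_2\big(1/(1+(2+\theta)^2)\big)$, whose derivative at zero does not vanish.

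## 6 RELATED WORK

**Continuity of entropy.** The sharp trace-distance modulus is due to Audenaert (2007), refining Fannes (1973). Lipschitz continuity in the matrix $X$, which quantum information calls a purification, is also known. Hayden et al. (2006, Lemma III.2) obtain the constant $\sqrt8\log m$ for $m\ge3$, and related bounds hold in angular distance (Sekatski et al., 2021; Tan & Tan, 2026). The idea of testing both matrices in the eigenbasis of one is taken from Hayden et al. They finish with a gradient bound that relies on Lagrange multipliers. Because $\kappa_a$ already contains $\sqrt m$, we can settle for the constant $2\sqrt m$, which needs only a one-variable derivative and includes $m=2$. Our normalization step uses the standard inner-product identity associated with the inequality of Dunkl & Williams (1964).

**Local and centralized trajectories.** The noiseless, constant-step form of $\Delta_U$ appears in Wang et al. (2019, Theorem 1). That proof bounds the individual clients first and their average afterward, as do later ones (Lucchetti & Völp, 2026; Anonymous, 2026). Auxiliary sequences are a familiar tool in local SGD (Stich, 2019). Our shadows resemble the comparison points of Mishchenko et al. (2020) for random reshuffling, which accumulate component gradients at a minimizer. Here the gradients are taken along the moving reference.

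## 7 DISCUSSION AND CONCLUSION

The proof of Anonymous (2026) is the only earlier proof of the full theorem known to us. Each of its stages has a simpler replacement.

| Stage | Original proof | This proof |
|---|---|---|
| Normalization | Perturbation of second moments and means, trace duality, conversion between matrix norms | One expanded square, (12) |
| Entropy | Sharp Fannes–Audenaert inequality, quoted | Concavity and a scalar derivative, proved in (11) |
| Drift | A client recursion, then a recursion for the average | One induction, (15) |
| Expectation | Monotonicity and concavity of $\omega_m$, then Jensen's inequality for it | Linearity and the one-line bound (16) |

The resulting estimate also drops a logarithmic factor, and $\ell_*$ does not involve the feature radius $R$. Like the original, it concerns a single round, gives no sign for the change, and depends on constants that may be large for deep networks.

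## A PROOFS

### A.1 Proof of Lemma 1

Write $\widetilde Z_a(\theta)=\alpha X$ and $\widetilde Z_a(\theta')=\gamma Y$, where $\|X\|_F=\|Y\|_F=1$ and $\alpha,\gamma\ge\sqrt{(n_a-1)\tau_a}$. The two density matrices are $X^\top X$ and $Y^\top Y$.

**Step 1: entropy.** Let $f(p)=-p\log p$. The derivative of $\sigma\mapsto f(\sigma^2)$ on $(0,1]$ is $4f(\sigma)-2\sigma$, a difference of two numbers in $[0,2]$. This map is therefore $2$-Lipschitz on $[0,1]$.

Take orthonormal eigenbases $(u_i)$ of $X^\top X$, with eigenvalues $\lambda_i$, and $(v_j)$ of $Y^\top Y$. Then $\|Xv_j\|_2^2=\sum_i\langle u_i,v_j\rangle^2\lambda_i$, and the weights $\langle u_i,v_j\rangle^2$ sum to one over either index. Concavity of $f$ gives $\sum_jf(\|Xv_j\|_2^2)\ge\sum_if(\lambda_i)=S(X^\top X)$. Since the numbers $\|Yv_j\|_2^2$ are the eigenvalues of $Y^\top Y$,

$$
\begin{aligned}
S(X^\top X)-S(Y^\top Y)
&\le\sum_{j=1}^m\left[f(\|Xv_j\|_2^2)-f(\|Yv_j\|_2^2)\right]\\
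&\le2\sum_{j=1}^m\|(X-Y)v_j\|_2
\le2\sqrt m\,\|X-Y\|_F.
\end{aligned}
\tag{11}
$$

The same holds with $X$ and $Y$ exchanged.

**Step 2: normalization.** Centering is an orthogonal projection, so it does not increase the Frobenius norm. Hence

$$
(n_a-1)\tau_a\|X-Y\|_F^2
\le(\alpha-\gamma)^2+\alpha\gamma\|X-Y\|_F^2
=\|\alpha X-\gamma Y\|_F^2
\le n_aL_z^2\|\theta-\theta'\|_2^2.
\tag{12}
$$

Substituting into (11) proves (4). For the same reason, $(n_a-1)\tau_a\le\alpha^2\le n_aR^2$, so $\kappa_a=2\ell_a\sqrt{n_aR^2/((n_a-1)\tau_a)}\ge2\ell_a$. ∎

### A.2 Proof of Lemma 2

For a family $x=(x_k)$ of random vectors, let $N(x)=(\sum_kw_k\mathbb E_t\|x_k\|_2^2)^{1/2}$. This conditional $L^2$ norm obeys the triangle inequality, and the tower property gives $N(\xi^e)\le\nu_e$. All inequalities below hold almost surely. Define the shadows

$$
s_k^e=\theta^t-\sum_{j<e}\eta_j\nabla L_k(r^j),\qquad\text{so that}\qquad\sum_kw_ks_k^e=r^e.
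\tag{13}
$$

No function is evaluated at a shadow, so the shadows need not lie in $\mathcal R_t$. The heterogeneity bound at each $r^j$, together with (6), gives

$$
N(s^e-r^e)\le\zeta\sum_{j<e}\eta_j=\Gamma_e-\Delta_e.
\tag{14}
$$

We claim that $N(\theta^e-s^e)\le\Delta_e$ for all $e\le U$, where $\theta^e=(\theta_k^e)_k$. Both sides vanish at $e=0$. If the claim holds at $e$, then (14) gives $N(\theta^e-r^e)\le\Gamma_e$. The next step changes $\theta_k^e-s_k^e$ by $-\eta_e[\nabla L_k(\theta_k^e)-\nabla L_k(r^e)+\xi_k^e]$, so

$$
N(\theta^{e+1}-s^{e+1})\le\Delta_e+\eta_e(\beta\Gamma_e+\nu_e)=\Delta_{e+1}.
\tag{15}
$$

This proves the claim and, with it, $N(\theta^U-r^U)\le\Gamma_U$. Finally, $\theta^{t+1}-r^U=\sum_kw_k(\theta_k^U-s_k^U)$ by (13), and convexity gives $\mathbb E_t\|\theta^{t+1}-r^U\|_2^2\le N(\theta^U-s^U)^2\le\Delta_U^2$. ∎

### A.3 Proof of Theorem 3

Lemma 2 and Cauchy–Schwarz give $\mathbb E_t\|\theta^{t+1}-r^U\|_2\le\Delta_U$. The diagnostic takes values in $[0,\log m]$ and is $\ell_*$-Lipschitz on $\mathcal R_t$ by Lemma 1. This gives the first inequality in (9).

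For $0<u\le1-1/m$, dropping the nonnegative term $-(1-u)\log(1-u)$ gives

$$
\omega_m(u)\ge u\log\frac{m-1}{u}\ge u\log m.
\tag{16}
$$

The bound $\omega_m(u)\ge u\log m$ is immediate for the remaining $u\in[0,1]$. Since $\kappa_*\log m\ge\kappa_*/2\ge\ell_*$, every $d\ge0$ satisfies

$$
\omega_m(\min\{1,\kappa_*d\})\ge\min\{\log m,\ell_*d\}.
\tag{17}
$$

Take $d=\Delta_U$. ∎

### A.4 Proof of Corollary 4

The difference in (10) is at most $\log m$. Lemma 1, Cauchy–Schwarz, the inequality $q_k\le c_qw_k$, and Lemma 2 also give

$$
\mathbb E_t\left|S_{\rm local}-S_{\rm diag}(r^U)\right|
\le\ell_*\Big(\sum_kq_k\mathbb E_t\|\theta_k^U-r^U\|_2^2\Big)^{1/2}
\le\ell_*\sqrt{c_q}\,\Gamma_U.
$$

Both $(q_k)$ and $(w_k)$ sum to one, so $c_q\ge1$ and $\sqrt{c_q}\le c_q$. Apply (17) with $d=c_q\Gamma_U$. ∎
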